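# Equilibrium Prop and Backprop Through Time Can Both Climb the Loss in an RNN with Max Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) is usually validated by showing that its updates match the gradients of Backpropagation Through Time (BPTT). We ask whether this common value, averaged over the data, is the gradient of the expected loss. For the convolutional architecture of Ernoult et al. (2019), it is not. Inverse pooling excites the winner of each pooling window, so the output can jump when the winner changes, however small the weights are. Both algorithms miss these jumps. We compute the jump and show that, whenever its leading term is nonzero, some smooth input distribution makes the mean update an ascent direction. We then prove that perfect solutions can be unstable: started arbitrarily close to zero loss, EP and BPTT increase the loss monotonically up to a fixed positive level. Finally, we give a local repair, which unpools $s-1$ instead of $s$. The repaired network keeps max pooling in its forward path. In the contractive regime it has a unique steady state, and EP recovers the gradient of its expected loss.

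## 1 Introduction

The cost of running backpropagation on digital hardware has motivated learning rules that a physical system can carry out by itself. Equilibrium Propagation (Scellier and Bengio, 2017) is such a rule for recurrent neural networks (RNNs) that settle to a steady state. Ernoult et al. (2019) proved that its updates equal the gradients of BPTT step by step. They used this property to design the first convolutional network trained with EP, in which max pooling in the forward direction is paired with inverse pooling in the backward direction.

Later work has narrowed the gap between EP and the derivative of the steady state. Laborieux et al. (2021) reduced the bias due to finite nudging to second order. Laborieux and Zenke (2022) removed it in holomorphic networks, where max pooling is replaced by softmax pooling. Scellier et al. (2023) showed that EP is exact gradient descent on a surrogate loss when both phases reach global minima of the energy. They also noted that no convergence proof was available for the convolutional dynamics. Wang et al. (2024) observed that multistability can hinder EP in oscillator networks, and Lin et al. (2024) reported a mismatch of pooling indices in spiking networks.

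In this paper we question the reference value itself: **when EP and BPTT agree, do they descend the expected loss?** In a feedforward max-pooling network the loss is locally Lipschitz, so the mean gradient is the gradient of the mean. Inverse pooling, in contrast, makes the transition function discontinuous. Derivatives taken sample by sample are known to miss a boundary term in discontinuous models (Lee et al., 2018; Suh et al., 2022). To our knowledge, this term has not been identified in convolutional EP, where comparing with BPTT cannot reveal it. Our contributions are the following:

- We prove that the first phase of the convolutional network converges geometrically for all weights (Proposition 1).
- We compute the jump of the output at a pooling tie (Lemma 3), and show that it can turn the mean update into an ascent direction (Theorem 4).
- We exhibit an open set of unstable zero-loss solutions, with all weights trained and at arbitrarily weak coupling (Theorem 5). A toy model with uniform inputs shows the effect in closed form (Proposition 7).
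- We introduce inhibitory inverse pooling and prove that it removes the defect (Theorem 6).

## 2 Background

### 2.1 Convolutional RNNs With Static Input

We follow the equations of Ernoult et al. (2019, Appendix D), which have no biases. The layers are $s^0$ (the output), $s^1,\dots,s^{N-1}$, and $s^N=x$ is the input. The activation is $\sigma(z)=\max(\min(z,1),0)$.

Each neuron $k$ of layer $n$ has a *window*: a finite list of vectors $w$, linear in the weights $\theta$. The neuron receives the *pooled value* $\max_w w\cdot s^{n+1}$, and a maximizing $w$ is a *winner*. In a convolutional layer the window holds four shifted copies of a filter (stride 1, no padding, $2\times2$ pooling). In a fully connected layer it holds one row of the weight matrix.

A *pattern* $\pi$ selects one vector in each window, and $A_n^\pi$ is the matrix of the rows selected in layer $n$. Let $\pi_t$ be the pattern of winners at $s_t$, with ties broken by lowest index. The first phase is

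$$s^n_{t+1}=\sigma\Big(A_n^{\pi_t}s_t^{n+1}+(A_{n-1}^{\pi_{t-1}})^\top s_t^{n-1}\Big),\qquad s_0=s_{-1}=0.\tag{1}$$

The second term, absent for $n=0$, is inverse pooling followed by transpose convolution. We define

$$\Phi_\pi=\sum_n s^n\cdot A_n^\pi s^{n+1},\qquad J_\pi=\frac{\partial^2\Phi_\pi}{\partial s^2},\qquad \rho=\max_\pi\|J_\pi\|.$$

Since activities are nonnegative, the primitive function is $\Phi=\max_\pi\Phi_\pi$. We call $\rho$ the *coupling*. When $\rho<1$, the dynamics with any frozen pattern is a contraction.

**Proposition 1.** *For every $x$ and $\theta$, the sequence (1) converges geometrically.*

We denote the limit by $s_*$ and its output layer by $f(x,\theta)$. The cost is $\ell=\frac12|s^0-y|^2$. The loss and the expected loss are

$$\mathcal L=\tfrac12|f(x,\theta)-y|^2,\qquad R(\theta)=\mathbb E_{x,y}\,\mathcal L .$$

### 2.2 Equilibrium Propagation and Backpropagation Through Time

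The second phase of EP starts from $s_*$, adds $\beta(y-s_t^0)$ to the update of the output layer, and reaches $s_*^\beta$. The weight update is

$$\Delta_\beta=\frac1\beta\Big(\frac{\partial\Phi}{\partial\theta}(s_*^\beta)-\frac{\partial\Phi}{\partial\theta}(s_*)\Big).$$

A steady state is *regular* if every window has a unique winner and no neuron has total input exactly $0$ or $1$. If $\rho<1$, a regular steady state lies on a *branch* of steady states that is analytic in $(x,\theta)$. The next lemma adapts the theorem of Ernoult et al. to this architecture.

**Lemma 2.** *Let $\rho<1$ and let $s_*$ be regular. Along its branch, $\Delta_\beta$ is analytic in $(x,y,\theta,\beta)$ near $\beta=0$, and it vanishes when $y=s_*^0$. If every saturated output neuron equals its target, then*

$$\Delta_0=-\sum_{t\ge0}\nabla_\theta^{\rm BPTT}(t)=-\Big(\frac{\partial s_*^0}{\partial\theta}\Big)^{\!\top}(s_*^0-y),$$

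*where $\nabla_\theta^{\rm BPTT}(t)$ is the weight gradient obtained after $t$ backward steps at the steady state.*

Proposition 1 and Lemma 2 are proved in Appendix A. We write $\bar\Delta_\beta=\mathbb E\,\Delta_\beta$ and fix a positive diagonal matrix $\Lambda$ of learning rates. The *training flow* is $\dot\theta=\Lambda\bar\Delta_\beta(\theta)$. The case $\beta=0$ describes both infinitesimal EP and BPTT.

## 3 Inverse Pooling Hides Part of the Gradient

### 3.1 Ties Make the Output Jump

Suppose that the first phase selects one branch where a smooth function $m(x,\theta)$ is positive, and another where it is negative. Let $\ell^\pm$ be the costs on the two branches and $p$ the input density. Differentiating an integral over a moving domain gives

$$\nabla R=-\bar\Delta_0+\int_{m=0}(\ell^+-\ell^-)\,\frac{\nabla_\theta m}{|\nabla_x m|}\;p\;dS.\tag{2}$$

The question is whether the output really jumps. We study the weights $\lambda\theta$ for small $\lambda>0$, which is the weak-feedback regime of Xie and Seung (2003). Up to rescaling, the RNN is then close to the feedforward network

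$$a^N=x,\qquad a_k=\big(\max_w w\cdot a^{n+1}\big)_+ .$$

We say that $(x_0,\theta)$ is a *simple tie* at a neuron $k$ of layer $n\le N-2$ if, in this feedforward network:

- no pooled value is zero, and $a_k>0$;
- the window of $k$ has exactly two winners $w^\pm$, and every other neuron $l$ has a unique winner $w_l$;
- the *margin* $m=(w^+-w^-)\cdot a^{n+1}$ has nonzero gradients in $x$ and in $\theta$.

Let $d$ be the vector $w^+-w^-$ with its entries on silent neurons set to zero. It is nonzero because $\nabla_xm\ne0$.

**Lemma 3 (Jump formula).** *At a simple tie, for all small $\lambda>0$, the output $f(\cdot,\lambda\theta)$ switches branch on a hypersurface passing within $O(\lambda^2)$ of $x_0$. There it jumps by*

$$\lambda^{N+2}\,\frac{\partial a^0}{\partial a^n}\,e+O(\lambda^{N+4}).$$

*The vector $e$ does not depend on the weights between layer $n$ and the output. For every active neuron $l\neq k$ of layer $n$, we have $e_l=a_k\,w_l\cdot d$.*

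Appendix B gives the proof and the remaining entries of $e$. We call the tie *visible* if $\frac{\partial a^0}{\partial a^n}e\ne0$ and $\frac{\partial a^0}{\partial a_k}\ne0$.

Visibility is a mild condition. Take the MNIST architecture of Ernoult et al., with any filters and input giving a simple tie in the last convolutional layer, and suppose $w_l\cdot d\ne0$ for one other active neuron $l$ of that layer. Draw the readout weights independently from a symmetric density. The tie is then visible almost surely as soon as one of the ten outputs is active, hence with probability $1-2^{-10}$.

### 3.2 EP and BPTT Climb the Loss

**Theorem 4 (Ascending updates).** *Let $(x_0,\theta)$ be a visible tie. For every small enough $\lambda>0$, there are a smooth input density and a constant target such that*

$$\liminf_{t\downarrow0}\frac{R\big(\lambda\theta+t\Lambda\bar\Delta_0(\lambda\theta)\big)-R(\lambda\theta)}{t}>0 .$$

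The ascent can persist throughout a training trajectory, even when the network can fit the data exactly.

**Theorem 5 (Unstable perfect solutions).** *Consider an architecture with at least two convolutional layers followed by at least one fully connected layer. Assume that the second convolutional layer from the input has at least two channels and filters of size at least two.*

*For every $\rho_0>0$ there is a nonempty open set of weights $\theta^*$, all with coupling below $\rho_0$, with the following property. Take the targets $y=f(x,\theta^*)$, so that $R(\theta^*)=0$. There are a smooth input density, a nonempty open cone with apex $\theta^*$, and constants $\beta_0,R_0>0$ such that, for every $|\beta|\le\beta_0$ and every starting point in the cone close enough to $\theta^*$, the expected loss increases strictly along the training flow and reaches $R_0$ in finite time.*

Both theorems are proved in Appendix C. Theorem 5 covers the MNIST architecture of Ernoult et al., and its proof also covers the symmetric estimator $\frac12(\Delta_\beta+\Delta_{-\beta})$.

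The mechanism is as follows. On a few inputs the network picks the wrong winner, and its output falls short by the size of the jump. The update raises the output by strengthening that winner, which then wins on more inputs.

This does not conflict with the surrogate loss of Scellier et al. (2023). The energy $\frac12|s|^2-\Phi$ is a *minimum* of convex quadratics when $\rho<1$, and the dynamics need not find its global minimum.

### 3.3 Inhibitory Inverse Pooling Restores the Gradient

We now turn this minimum into a maximum. Let neuron $k$ range over $[0,c_k]$, with $\sigma$ clipping to these intervals; so far $c_k=1$. Set $o_k=c_k$ if the window of $k$ has several vectors, and $o_k=0$ otherwise. We feed back $s_k-o_k$ instead of $s_k$. For $c_k=1$, in the notation of Ernoult et al.,

$$\tilde W*\mathcal P^{-1}(h)\qquad\text{becomes}\qquad\tilde W*\mathcal P^{-1}(h-1).$$

Winners are now inhibited, so we let tied winners share the feedback. We also allow a temperature $\tau\in[0,1]$. For probability vectors $p_k$ on the windows, with entropy $H$, define

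$$\tilde\Phi_p(s)=\sum_k(s_k-o_k)\Big[\sum_w p_{k,w}\,w\cdot s^{n+1}+\tau H(p_k)\Big],\tag{3}$$

where $n$ is the layer of $k$. We say that $p$ is *adapted* to $s$ if it maximizes every bracket. For $\tau=0$ the bracket is then exactly the max-pooled value, and for $\tau>0$ the vector $p_k$ is a softmax.

A steady state is a pair $(s,p)$ with $p$ adapted to $s$ and

$$s=\sigma\big(\partial_s\tilde\Phi_p-\beta\,\partial_s\ell\big).$$

The update $\Delta_\beta$ contrasts $\partial_\theta\tilde\Phi_p$ at the free and nudged steady states, so it remains local.

**Theorem 6.** *Let $B$ be a compact box of weights on which $\rho\le1-\mu$, with $\mu>0$. For every bounded data distribution and every $\tau\in[0,1]$:*

1. *For $\beta\ge0$ a steady state exists, and its component $s$ is unique and continuous in $(x,\theta)$. If $\tau>0$ and $\eta>0$ is small, the iteration $s\leftarrow\sigma\big((1-\eta)s+\eta(\partial_s\tilde\Phi_p-\beta\partial_s\ell)\big)$, with $p$ adapted, converges to it geometrically from every state.*
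2. *For $\beta>0$ there is a Lipschitz function $R_\beta$ with $R_\beta\le R\le(1+\beta/\mu)R_\beta$ and $\bar\Delta_\beta=-\nabla R_\beta$. The last identity holds almost everywhere, and everywhere if $\tau>0$.*
3. *$R$ is absolutely continuous along coordinate lines, and*
$$\int_B\big|\bar\Delta_\beta+\nabla R\big|\,d\theta\le C\beta .$$
*The constant $C$ does not depend on $\tau$, and depends on the data only through their bound.*

The proof is in Appendix D. For $\tau>0$, part 2 shows that the training flow cannot multiply $R$ by more than $1+\beta/\mu$ while it stays in $B$. The behavior of Theorem 5 is therefore excluded, uniformly as $\tau\to0$.

The repair keeps ordinary convolutional networks as a limit. Take $\tau=0$, weights $\lambda\theta$, and $c_k=\lambda^{N-n}$ in layer $n$. The variables $s_k/c_k$ then satisfy the feedforward hard-sigmoid equations up to a feedback term $O(\lambda^2)$.

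## 4 A Toy Model in Closed Form

Two hidden neurons $h_1,h_2$ receive, through fixed unit weights, independent inputs $x_1,x_2$ that are uniform on $[0,1/5]$. One output neuron pools $v_1h_1$ and $v_2h_2$, with $0<v_i<1$. One may think of a filter $(v_1,v_2)$ sliding over three neurons, the middle one being silent.

Write $\Gamma_i=1/(1-v_i^2)$ and assume $\Gamma_i\le5$, so that no neuron saturates. The first winner $i=\arg\max_i v_ix_i$ receives all the feedback and keeps winning. Hence $f=\Gamma_iv_ix_i$.

Targets are produced by the weights $(v_1,v_*)$, and the network has weights $(v_1,v)$. Let $\Gamma_*$ and $\Gamma$ correspond to $v_*$ and $v$.

**Proposition 7.** *Assume $2\Gamma_*^2<\Gamma_1\le5$, and start with $v>v_*$ close to $v_*$. The training flow with $\beta=0$ leaves $v_1$ unchanged and drives $v$ to the value where $\Gamma=\Gamma_1/(2\Gamma_*)$. The expected loss increases strictly at all times.*

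*Proof.* Put $z=v_1x_1/x_2$ and $\kappa=1/(100v_1)$. For $\phi$ supported in $[0,v_1]$, we have $\mathbb E[x_2^2\phi(z)]=\kappa\int\phi$. For $v_*<v<v_1$,

$$\frac{f-y}{x_2}=\begin{cases}\Gamma v-\Gamma_*v_*&z<v_*,\\ \Gamma v-\Gamma_1z&v_*<z<v,\\ 0&z>v.\end{cases}$$

There is no error when neuron 1 wins, so $v_1$ is not updated. We have $\partial_v(\Gamma v)=\Gamma(2\Gamma-1)$ and $\Gamma v^2-\Gamma_*v_*^2=\Gamma\Gamma_*(v^2-v_*^2)$. Integrating over $z$, the $v$-components are

$$\bar\Delta_0=\frac\kappa2\,\Gamma(2\Gamma-1)(v^2-v_*^2)(\Gamma_1-2\Gamma\Gamma_*),\qquad \frac{\partial R}{\partial v}=-\bar\Delta_0+\frac\kappa2v^2(\Gamma_1-\Gamma)^2.$$

The first formula gives the limit of $v$. On the way to this limit $\Gamma<\Gamma_1/2\le5/2$, so $\bar\Delta_0<2\kappa v^2\Gamma(\Gamma_1-2\Gamma)$. Therefore $\partial_vR>\frac\kappa2v^2(\Gamma_1-3\Gamma)^2\ge0$. ∎

For example, with $v_1^2=0.8$ and $v_*=0.1$, training moves $v$ from just above its correct value $0.1$ to about $0.77$.

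This model also shows that the offset in Theorem 6 cannot be lowered. Feed back $s^0-o$ with $0\le o<1$. Choose $v_1=v_2=v\in(o,1)$, $h\in(o/v,1)$ and $x_1=x_2=h-v(vh-o)$. Then $\rho<1$, but the hidden states $(h,x_1)$ and $(x_1,h)$ are both steady.

## 5 Discussion

Agreement between EP and BPTT certifies the derivative along one branch of steady states. Learning also depends on which branch the first phase selects. With inverse pooling this selection is discontinuous at arbitrarily weak coupling. The resulting error is already present at $\beta=0$, so reducing the nudging bias does not remove it.

Our results have two main limits. First, the densities in Theorems 4 and 5 are concentrated near a tie, and $R_0$ is small when the coupling is small. Proposition 7 shows that uniform inputs suffice at stronger coupling, but we have run no experiments and do not know the size of the missing term on image benchmarks. Second, Theorem 6 assumes $\rho<1$, and the step size $\eta$ it allows shrinks as $\tau\to0$. Whether inhibitory inverse pooling improves accuracy in practice remains to be tested.

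# Appendix

## A Convergence and Equivalence of EP and BPTT

### A.1 Proof of Proposition 1

**Layers move alternately.** This is the saw-teeth structure noticed by Ernoult et al. We claim that $s^n_{t+1}=s^n_t$ whenever $t\equiv N-n\pmod 2$. At $t=0$ these layers receive zero input. For $t\ge1$, the state $s^n_{t+1}$ is a function of $(s_t^{n+1},s_t^{n-1},s^n_{t-1})$, and by induction this triple equals its value one step earlier.

A layer that moves at step $t$ has rested at step $t-1$, so its feedback indices are the same in $\pi_{t-1}$ and $\pi_t$. It therefore moves to $\sigma(I_t)$, where $I_t=\partial_s\Phi_{\pi_t}(s_t)$.

**Energy decreases.** Let $E_\pi=\frac12|s|^2-\Phi_\pi$ and $E=\min_\pi E_\pi$. For one neuron with $s\in[0,1]$, define

$$g(s,I)=\tfrac12(s-I)^2-\tfrac12(\sigma(I)-I)^2\ \ge\ \tfrac12(\sigma(I)-s)^2,\qquad\text{so that}\quad \partial_Ig=\sigma(I)-s.$$

Moving layers are not adjacent, so step $t$ lowers $E_{\pi_t}$ by the sum of $g(s_t,I_t)$ over the moving neurons. It lowers $E$ by at least as much. Hence $E(s_t)$ decreases to a limit $E_\infty$, and $\delta_t=E(s_t)-E(s_{t+2})$ tends to $0$.

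On a layer that rests at step $t$, we have $I_{t+1}-I_t=O(|s_{t+1}-s_t|)$. Indeed, pooled values are Lipschitz and the feedback indices of this layer are unchanged. The formula for $\partial_Ig$ then gives

$$\sum_{\text{all neurons}}g(s_t,I_t)\le C\delta_t.$$

Put $\pi=\pi_t$, $\hat s=\sigma(I_t)$ and $r=|\hat s-s_t|$. It follows that $r^2\le C\delta_t$ and

$$E(s_t)-E_\pi(\hat s)=\sum g+O(r^2)\le C\delta_t .$$

**Rate.** We use the error-bound method of Luo and Tseng (1993). The map $s\mapsto s-\sigma(\partial_s\Phi_\pi(s))$ is continuous and piecewise affine on the unit box. Its norm thus bounds the distance to its zero set up to a constant (Robinson, 1981). So $E_\pi$ has a stationary point $\bar s$ on the box with $|\bar s-s_t|\le Cr$.

Since $\hat s$ is the projection of $I_t$ on the box, $(\hat s-I_t)\cdot(\hat s-\bar s)\le0$. Also $\nabla E_\pi(\hat s)=\hat s-I_t+O(r)$. Together these give $E_\pi(\hat s)-E_\pi(\bar s)\le Cr^2$.

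A quadratic has at most one stationary value on each open face of the box, so $E_\pi(\bar s)$ ranges over a finite set. It tends to $E_\infty$, and so equals $E_\infty$ for large $t$. Thus $E(s_t)-E_\infty\le C\delta_t$, which implies that $E(s_t)-E_\infty$ decays geometrically. So does $|s_{t+1}-s_t|^2\le2\delta_t$. ∎

### A.2 Proof of Lemma 2

Near $s_*$ the pattern is constant, with Hessian $J$. Let $D$ be the projection on unsaturated neurons, $Q$ the projection on outputs, and $g=\partial_s\ell(s_*)$. Near $s_*$ the second phase reads

$$s_{t+1}-s_*=(DJ-\beta Q)(s_t-s_*)-\beta g .$$

For small $\beta$ this is a contraction that stays within $O(\beta)$ of $s_*$. Hence $s_*^\beta-s_*=-\beta(I-DJ+\beta Q)^{-1}g$, which proves the first claim.

The matrix $S=\sum_{t\ge0}(DJ)^tD$ is symmetric. With $K=\partial^2\Phi/\partial s\,\partial\theta$, the branch satisfies $\partial_\theta s_*=SK$. If $g=Dg$, then

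$$\Delta_0=-K^\top Sg=-(\partial_\theta s_*)^\top g.$$

Finally, BPTT gives $\nabla_\theta^{\rm BPTT}(t)=K^\top D(JD)^tg$, and these terms sum to $K^\top Sg$. ∎

## B Proof of Lemma 3 – The Network Near a Tie

Let $(x_0,\theta_0)$ be a simple tie, $U$ a small ball around it, and $\gamma=\lambda^2$. For $(x,\theta)\in U$, run the network with weights $\lambda\theta$. All estimates below are uniform in $U$ and in time.

### B.1 Sweeps

By Appendix A.1, the first phase is described by the rescaled *sweeps* $u_q^i=\lambda^{i-N}s^i_{N-i+2q}$, for $q\ge0$. As long as no neuron saturates at $1$, Eq. (1) becomes

$$u_q^i=\Big(P_i(u_q^{i+1})+\gamma A_{i-1}^\top u_{q-1}^{i-1}\Big)_+,\qquad u_{-1}=0 .$$

Here $P_i$ gives the pooled values for the weights $\theta$, and $A_{i-1}$ holds the winners of sweep $q-1$.

Sweep $0$ is the feedforward network $a$. Since pooling is Lipschitz, induction on $q$ gives $u_q=a+O(\gamma)$. So for small $\gamma$ no neuron saturates at $1$. Moreover, all activity masks $D_i$, and all winners except that of $k$, are those of the tie.

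For $q\ge1$ and $i\ge n+1$, we obtain $u_q^i=a^i+\gamma b^i+O(\gamma^2)$, where

$$b^N=0,\qquad b^i=D_i\big(A_ib^{i+1}+A_{i-1}^\top a^{i-1}\big).$$

Only $b^{n+1}=b^{n+1,\pm}$ depends on the winner $w^\pm$ of sweep $q-1$, and $b^{n+1,+}-b^{n+1,-}=a_kd$. Set $r^\pm=(w^+-w^-)\cdot b^{n+1,\pm}$. The margin in sweep $0$ is $m$, and in sweep $q\ge1$ it is

$$m+\gamma r^\pm+O(\gamma^2),\qquad\text{with}\quad r^+-r^-=a_k|d|^2>0.\tag{4}$$

Exchanging the labels $\pm$ replaces $r^\pm$ by $-r^\mp$. We may therefore assume that $r^-<\min(0,r^+)-c$ on $U$, for some $c>0$. We complete the definition of $e$ by setting $e_l=0$ on silent neurons and

$$e_k=\max(r^+,0)+a_k\,w^-\cdot d ,$$

all quantities being evaluated at the tie. None of them involves the weights between layer $n$ and the output.

### B.2 Branch Selection

Let $a^\pm$ be the feedforward network with the winner of $k$ forced to be $w^\pm$. The following statement implies Lemma 3.

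**Lemma 8.** *For small $\gamma$ there are analytic maps $u^\pm$ on $U$, with output layers $f^\pm$, and a function $M$ on $U$ such that:*

- *(a) $u^\pm-a^\pm$ is $O(\gamma)$ in $C^1$ norm, and $M-m$ is $O(\gamma)$ with Lipschitz constant $O(\gamma)$.*
- *(b) Where $\pm M>0$, the sweeps converge to $u^\pm$, and the steady state is regular.*
- *(c) At points of $\{M=0\}$ within $O(\gamma)$ of the tie, $f^+-f^-=\gamma\frac{\partial a^0}{\partial a^n}e+O(\gamma^2)$.*
- *(d) If $r^+>0$ at the tie, then $M=m$, and both $u^\pm$ are regular steady states near the tie.*

*Proof.* (a) Freeze the masks and all winners, with $w^\pm$ at $k$. The recursion becomes $u_q=a^\pm+\gamma B^\pm u_{q-1}$, where the matrix $B^\pm$ is polynomial in $\theta$. Its solution is $u_q^\pm=\sum_{i\le q}(\gamma B^\pm)^ia^\pm$, with limit $u^\pm$. Let $m_q^+$ be the margin of $u_q^+$, and define $M=\inf_{q\ge0}m_q^+$. Each $u_q^\pm-a^\pm$ is $O(\gamma)$ in $C^1$, uniformly in $q$, which gives (a).

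(b) If $M>0$, induction shows that the true sweeps are the $u_q^+$. The limiting margin is at least $M$.

If $M<0$, some true sweep selects $w^-$. The first such sweep has a nonpositive margin, equal to $m$ or to $m+\gamma r^++O(\gamma^2)$. In both cases $m+\gamma r^-\le-c\gamma+O(\gamma^2)$. By (4) and induction, every later sweep has margin at most $-c\gamma/2$. The sweeps thus converge to $u^-$, which is regular.

(c) At such points $m=O(\gamma)$, so $a^\pm=a+O(\gamma)$ and the expansions of Appendix B.1 hold for the frozen sweeps. Hence

$$0=M=m+\gamma\min(0,r^+)+O(\gamma^2),$$

and the margin of $u^+$ is $\gamma\max(r^+,0)+O(\gamma^2)$.

In layer $n+1$ we have $u^+-u^-=\gamma a_kd+O(\gamma^2)$. The feedback into layers $0,\dots,n$ differs between the branches by $O(\gamma^2)$. So an active neuron $l\ne k$ of layer $n$ differs by $\gamma e_l+O(\gamma^2)$. Up to $O(\gamma^2)$, neuron $k$ differs by

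$$(w^+-w^-)\cdot u^{n+1,+}+w^-\cdot(u^{n+1,+}-u^{n+1,-})=\gamma e_k+O(\gamma^2).$$

Propagating these differences to the output gives (c).

(d) For $U$ small, $m_q^+=m+\gamma\big(r^++O(\gamma+|m|)\big)>m$ for all $q\ge1$, so $M=m$. At the tie, the margins of $u^\pm$ are $\gamma r^\pm+O(\gamma^2)$. They have the required strict signs, which persist nearby. ∎

## C Proofs of Theorems 4 and 5 – Ascending Updates

By a *bump of radius $\varepsilon$* we mean a translate and dilate of one fixed smooth density that is positive on the open unit ball and zero outside it.

### C.1 Proof of Theorem 4

We denote the tie by $(x_0,\theta_0)$ and use the rescaled outputs of Appendix B. This multiplies $R$ and $\bar\Delta_0$ by positive constants.

**A direction that moves the boundary.** At the tie, let $\nu=\nabla_\theta m$ and $G^\pm=\partial_\theta a^{0,\pm}$. Then $G^+-G^-=\frac{\partial a^0}{\partial a_k}\nu^\top$, so one of the vectors $G^\pm\Lambda\nu$ is nonzero. The rest of the argument is symmetric in $\pm$, so assume $z=G^-\Lambda\nu\ne0$. The vector $v_0=\Lambda(G^-)^\top z$ satisfies $\nu\cdot v_0=|z|^2>0$.

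By Lemma 8(a), we can fix $c>0$ and shrink $U$ so that the following hold on $U$ for all small $\gamma$:

- $M$ increases at rate at least $c$ along one fixed direction in $x$;
- $M$ increases at rate at least $c$ along every direction in $\theta$ within distance $c$ of $v_0$;
- $\Lambda(\partial_\theta f^-)^\top z$ is within $c/3$ of $v_0$.

In particular, $\{M(\cdot,\theta_0)=0\}$ is a Lipschitz graph through a point $x_1=x_0+O(\gamma)$. By Lemma 8(c) and visibility, $f^+\ne f^-$ at $x_1$.

**The data.** Take $y=f^-(x_1,\theta_0)+\alpha z$, with $\alpha>0$ so small that $\ell^+>\ell^-$ at $x_1$. Silent outputs have target $0$, so Lemma 2 applies off the graph.

With probability $1-\omega$, draw $x$ from a bump with support inside $\{M<0\}$. With probability $\omega$, draw it from the bump of radius $\varepsilon$ centered at $x_1$.

As the first bump approaches $x_1$, the update $\Delta_0$ on it tends to $\alpha(\partial_\theta f^-)^\top z$. The update is bounded on the second bump. We can therefore fix the first bump and $\omega>0$ so that $v=\Lambda\bar\Delta_0/\alpha$ is within $c$ of $v_0$ for all small $\varepsilon$.

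**The change in loss.** Move the weights to $\theta_0+tv$ and let $t\downarrow0$. The costs $\ell^\pm$ change by at most $Ct$, with $C$ independent of $\varepsilon$. No input passes from branch $+$ to branch $-$. Every input with $-ct<M<0$ passes from $-$ to $+$, and these inputs have mass at least $c'\omega t/\varepsilon$.

All inputs that change branch lie in the second bump, where $\ell^+-\ell^-$ exceeds a positive constant. So $R$ increases by at least $(c''\omega/\varepsilon-C)\,t$. Choosing $\varepsilon$ small completes the proof. ∎

### C.2 A Criterion for Instability

**Lemma 9.** *Let $\rho<1$. Let $m$ be a polynomial, linear in $x$, with $m=0$ and $\nabla_xm\ne0$ at $(x_0,\theta^*)$. Suppose that near this point there are two regular branches with unsaturated outputs $f^\pm$, and that the first phase selects branch $\pm$ where $\pm m>0$. At $(x_0,\theta^*)$, put*

$$\nu=\nabla_\theta m,\qquad j=f^+-f^-,\qquad v=-(\partial_\theta f^+)^\top j.$$

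*If $\nu\cdot\Lambda v>0$, then $\theta^*$ has the property stated in Theorem 5.*

*Proof.* Draw $x$ from the bump of radius $\varepsilon$ at $x_0$, and write $\delta=\theta-\theta^*$. Let

$$\mathcal C=\{\delta:\nu\cdot\delta>\alpha|\delta|\},\qquad\alpha=\frac{\nu\cdot\Lambda v}{2|\Lambda v|}.$$

This is an open convex cone containing $\Lambda v$. We consider $\delta\in\mathcal C$ with $|\delta|\le c\varepsilon$, where $c$ is a small constant. Implicit constants do not depend on $\varepsilon$, $\delta$ or $\beta$.

**Misassigned inputs.** On the support of the bump,

$$m(x,\theta)-m(x,\theta^*)=\nu\cdot\delta+O(\varepsilon|\delta|)\in\big[\tfrac12\nu\cdot\delta,\ 2\nu\cdot\delta\big].$$

So if $\theta$ and $\theta^*$ select different branches, $\theta$ selects $+$ and $\theta^*$ selects $-$. For $c$ small, the density of the random variable $m(x,\theta)$ is of exact order $1/\varepsilon$ on $[0,2\nu\cdot\delta]$. The probability $P$ of a disagreement is therefore of exact order $|\delta|/\varepsilon$.

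**The mean update.** By Lemma 2, $\Delta_\beta=O(|\delta|)=O(\varepsilon P)$ where the branches agree, and $\Delta_\beta=v+O(\varepsilon+|\beta|)$ where they disagree. Thus

$$\bar\Delta_\beta=P\,\big(v+O(\varepsilon+|\beta|)\big).\tag{5}$$

**The true gradient.** Near the hyperplane $m(\cdot,\theta)=0$, the target is the smooth function $f^-(x,\theta^*)$. So (2) applies, with $\ell^+-\ell^-=\frac12|j|^2+O(\varepsilon)$. Let $p_0$ be the density of $m(x,\theta)$ at zero, which has order $1/\varepsilon$. Since $\bar\Delta_0$ is bounded,

$$\nabla R=p_0\,\big(\tfrac12|j|^2\nu+O(\varepsilon)\big).\tag{6}$$

**Conclusion.** Fix $\varepsilon$ and $\beta_0$ small. By (5), the velocity $\Lambda\bar\Delta_\beta$ lies in $\mathcal C$, so the trajectory stays in $\mathcal C$. By (5) and (6), $\dot R>0$.

Moreover $\frac{d}{dt}(\nu\cdot\delta)\ge c'(\nu\cdot\delta)/\varepsilon$, so $|\delta|$ reaches $c\varepsilon$ in finite time. At that time $P$ is at least a constant $c''>0$, and $R\ge c''|j|^2/4$. We take this value as $R_0$. ∎

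### C.3 Proof of Theorem 5

We construct one simple tie to which Lemma 9 applies.

**Input.** Choose an array $\xi_{ij}\in(0,1)$ that is strictly decreasing along rows and columns, except that $\xi_{11}=\xi_{12}$. In every input channel, let the $2\times2$ block $(i,j)$ have top-left pixel $\xi_{ij}$ and other pixels $\xi_{ij}/2$.

**Weights.** Set all fully connected weights to $1$. Let every filter have a single nonzero entry, equal to $1$, on channel 1 at offset $(0,0)$. We make one exception. In the second convolutional layer, which is layer $n=N-2$, channels $2,\dots,C$ have instead the entry $\kappa>0$ on channel 1 at offset $(0,1)$, where $(C-1)\kappa^2=\frac12$.

**The tie.** All activities are positive, and each channel of the first convolutional layer equals $\xi$. Every window is won uniquely by its top-left candidate, except the window of the neuron $k$ at position $(1,1)$ of channel 1 in layer $n$. There the two winners are $w^+$, which reads $\xi_{11}$, and $w^-$, which reads $\xi_{12}$.

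No other winner of layer $n$ reads $\xi_{11}$. Exactly $C-1$ others read $\xi_{12}$, each with weight $\kappa$ and activity $\kappa\xi_{11}$. Hence

$$r^+=\xi_{11}\big(1-\tfrac12\big)>0,\qquad r^-=-\xi_{11}\big(1+\tfrac12\big)<0.$$

It follows that $e_k=-\xi_{11}/2$, that $e_l=-\kappa\xi_{11}$ for those $C-1$ neurons, and that all other entries of $e$ vanish.

**Signs.** The gradient $\nu=\nabla_\theta m$ has two kinds of possibly nonzero entries. They are $\xi_{ij}-\xi_{i,j+1}$ for second-layer filters, and $x_{ij}-x_{i,j+2}$ for first-layer filters. So $\nu\ge0$ entrywise. Let $\theta_\circ$ be the entry of the second-layer filter from channel 1 to channel 1 at offset $(0,1)$. Its coordinate in $\nu$ is $\xi_{12}-\xi_{13}>0$. At these weights $m=x_{11}-x_{13}$ locally, so $\nabla_xm\ne0$ and the tie is simple.

Since weights and activities are nonnegative, $G^+=\partial_\theta a^{0,+}$ and $\partial a^0/\partial a^n$ are entrywise nonnegative. The column $\partial a^0/\partial a_k$ is positive, because top-left candidates win in all layers closer to the output. The column of $G^+$ for $\theta_\circ$ is then positive as well.

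Therefore the vector $-(G^+)^\top\frac{\partial a^0}{\partial a^n}e$ is nonnegative, with a positive entry at $\theta_\circ$. By Lemma 8(a) and (c), it is the coefficient of $\gamma$ in $v$. So $\nu\cdot\Lambda v>0$ for small $\gamma$, and undoing the rescaling preserves this sign.

**Conclusion.** Fix $\lambda$ small enough for the above, and so that the coupling is below $\min(\rho_0,1)$. Lemma 8(d) supplies the remaining hypotheses of Lemma 9. Since $\nabla_xm\neq0$, every nearby weight vector has a nearby input with $m=0$, and all strict inequalities persist there. Lemma 9 thus applies on an open set of weights. ∎

## D Proof of Theorem 6 – Inhibitory Inverse Pooling

Let $E_p=\frac12|s|^2-\tilde\Phi_p$ on the box $\prod_k[0,c_k]$, and let $\tilde E=\max_pE_p$.

The Hessian of $\tilde\Phi_p$ in $s$ is the average of $J_\pi$ when the windows choose their vectors independently according to $p$. Its norm is at most $\rho$. So every $E_p$ is $\mu$-strongly convex, and so is $\tilde E$. Since $s_k-o_k\le0$ for every window with several vectors, any $p$ adapted to $s$ attains the maximum defining $\tilde E(s)$.

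**Part 1.** The steady-state equation says that $s$ minimizes $E_p+\beta\ell$. Since $E_p\le\tilde E$ with equality at $s$, the state $s$ is the unique minimizer of $\tilde E+\beta\ell$. This gives uniqueness, and continuity follows by compactness.

For $\tau>0$, the function $\tilde E$ is smooth and $\nabla\tilde E=\partial_sE_p$ at the adapted $p$. The stated iteration is projected gradient descent on $\tilde E+\beta\ell$, which is a contraction for small $\eta$. Its fixed point is a steady state. For $\tau=0$, any accumulation point of these steady states as $\tau\downarrow0$ is a steady state.

**Part 2.** We use the surrogate loss of Scellier et al. (2023):

$$F_\beta(\theta)=\min_s(\tilde E+\beta\ell),\qquad\mathcal L_\beta=\frac{F_\beta-F_0}{\beta},\qquad R_\beta=\mathbb E\,\mathcal L_\beta.$$

The function $F_\beta$ is Lipschitz in $\theta$, uniformly over bounded data.

Let $(s,p)$ be a steady state at $\theta$. With $p$ fixed, define $\phi(\theta')=\min_{s'}(E_p+\beta\ell)(s',\theta')$. The minimizer is unique, so the envelope theorem gives $\nabla\phi(\theta)=-\partial_\theta\tilde\Phi_p(s)$. We also have $\phi\le F_\beta$, with equality at $\theta$. Hence $\nabla F_\beta=-\partial_\theta\tilde\Phi_p(s)$ wherever $F_\beta$ is differentiable.

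So for each sample, $\Delta_\beta=-\nabla\mathcal L_\beta$ for almost every $\theta$, by Rademacher's theorem. If $\tau>0$, this holds for every $\theta$, because $F_\beta$ is then $C^1$. Fubini's theorem and dominated convergence give $\bar\Delta_\beta=-\nabla R_\beta$.

Evaluating $\tilde E+\beta\ell$ at the free state $s_*$ gives $\mathcal L_\beta\le\mathcal L$. Strong convexity gives

$$F_\beta-F_0\ \ge\ \min_s\Big(\frac\mu2|s-s_*|^2+\beta\ell(s)\Big)\ \ge\ \frac{\beta\mu}{\beta+\mu}\,\mathcal L.$$

Hence $\mathcal L_\beta\le\mathcal L\le(1+\beta/\mu)\mathcal L_\beta$, and we take expectations.

**Part 3.** The function $h=\mathcal L-\mathcal L_\beta$ is continuous in $\theta$ and satisfies $0\le h\le C\beta$. Jointly in $(\theta,x,y,\beta,\tau)$, it is built from polynomials, exponentials, logarithms, maxima and minima over boxes. It is therefore definable in the real exponential field, which is o-minimal (Wilkie, 1996).

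We use the following consequence of o-minimality (van den Dries, 1998). For a definable family of functions of one variable, there is an integer $K$ such that the domain of each function splits into at most $K$ points and open intervals, on each of which it is $C^1$ and monotone.

Apply this to the restrictions of $h$ to the coordinate segments of $B$. Each restriction is continuous, hence absolutely continuous, with total variation at most $KC\beta$. Integrating over the other coordinates gives

$$\int_B|\nabla\mathcal L-\nabla\mathcal L_\beta|\,d\theta\le C'\beta,$$

uniformly in $\tau$ and in the sample. By Fubini's theorem, $R$ is absolutely continuous along coordinate lines and $\nabla R=\mathbb E\,\nabla\mathcal L$ almost everywhere. Taking expectations in the last inequality and using part 2 completes the proof. ∎
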